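# Bounded Variability of Metric Temporal Logic: A Correction and Short Proofs

Claude

*Autonomous unpublished manuscript*

## Abstract

A timed word has variability bounded by $v/V$ when no window of length $V$ contains more than $v$ events. How hard is it to tell whether all models of a Metric Temporal Logic (MTL) formula obey such a bound? For infinite words over the reals, under the continuous semantics, the main theorem of Furia and Spoletini states that the problem is $\Pi^0_1$-complete if the bound is given and $\Sigma^0_2$-complete if it is existentially quantified.

We show that the two membership claims of that theorem are false: in its setting, both problems are $\Pi^1_1$-complete. One short reduction refutes those claims and proves both hardness claims in a stronger form. We also give a short proof that the stated classification holds for *finite* words, with the same semantic clauses. For infinite words over discrete time, we derive the EXPSPACE-completeness of checking a given bound directly from that of MTL satisfiability.

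## 1 The Price of Certifying a Variability Bound

A burst of events is easy to see, since it occupies a finite piece of a timed word. It is much harder to see whether that piece belongs to a model of a given formula. This difference determines the cost of checking that a specification has only slowly varying models.

The check is attractive because MTL satisfiability, undecidable over dense time, becomes decidable under a given variability bound [6]. Furia and Spoletini [7] therefore studied two problems about a formula $\phi$. The problem $BV(v,V)$ asks whether all models of $\phi$ have variability bounded by $v/V$. The problem $BV$ asks whether some such bound exists. Their main result [7, Theorem 6] concerns infinite words over the reals under the continuous semantics. It says that $BV(v,V)$ is $\Pi^0_1$-complete and $BV$ is $\Sigma^0_2$-complete.

**That theorem is false as stated, so this paper cannot prove it verbatim.** We prove its two lower bounds, refute its two upper bounds, and determine the exact complexity. We also prove all four of its claims for finite words. Over the reals, under the continuous semantics and for rational $V>0$, the results are:

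| | $BV(v,V)$ | $BV$ |
|---|---|---|
| infinite words (Theorem 5) | $\Pi^1_1$-complete | $\Pi^1_1$-complete |
| finite words (Theorem 8) | $\Pi^0_1$-complete | $\Sigma^0_2$-complete |

The main observation is that a formula cannot notice occurrences of a proposition that it does not constrain. Once such a proposition is available, any model can be given an arbitrarily dense burst. The formula then has bounded variability exactly when it has no models.

The lower bounds need only this observation, one encoding of counter machines, and classical complete problems. They dispense with the auxiliary counter problems, the dovetailing simulations, and the second, spaced encoding of [7]. The upper bounds do not use the decidability theorem of [6]. Section 5.3 also simplifies the discrete-time result of [7], which is correct, by removing its appeal to an extended decision procedure.

### 1.1 Related Work

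MTL is due to Koymans [9]. Alur and Henzinger [2, 3] determined its discrete-time complexity and introduced the dense-time representation of a counter by the number of events in a unit interval. Section 4.2 is a variant of their construction, which [7] also uses. Undecidability over finite words under the continuous semantics is known as well; see D'Souza and Prabhakar [5]. The first step of Lemma 6 is the familiar fact that temporal operators preserve finite variability; compare [1].

The closest work is [7]. We take from it the two problems and the idea of expressing $BV$ by quantifying over $BV(v,1)$. It reduces from satisfiability over discrete time, but not in its proof of Theorem 6. Its $\Sigma^0_2$-hardness argument, like our Lemma 11, uses halting computations with a guessed initial value. Reducing emptiness to another language property is an old technique, familiar from Greibach's theorem [4].

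Our references to [7] follow the arXiv text dated 4 July 2014. We have not examined the body of the journal version [8], whose abstract also reports undecidability degrees typically below that of validity. We know of no earlier correction or alternative proof.

## 2 Timed Words and Variability

The time domain is $\mathbb R_{\ge0}$, except in Section 5.3, where it is $\mathbb N$. A *timed word* over a finite alphabet $\mathcal P$ of propositions is a finite or infinite sequence of *events*
$$\omega=(\sigma_0,t_0)(\sigma_1,t_1)\cdots$$
with nonempty *labels* $\sigma_k\subseteq\mathcal P$ and timestamps $0=t_0<t_1<\cdots$. The timestamps of an infinite word must diverge. Thus every bounded interval contains finitely many events.

Let $v\in\mathbb N$ and let $V$ be a positive rational. A word *violates* $v/V$ if $t_{k+v}-t_k\le V$ for some $k$, that is, if a closed interval of length $V$ contains more than $v$ events. Otherwise its *variability is bounded by* $v/V$. We exclude $V=0$ because every word is bounded by $1/0$, which would make $BV$ trivial.

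## 3 MTL: Metric Temporal Logic

**Syntax.** Formulas are built from $\top$ and propositions with Boolean connectives and $\mathsf U_J(\phi_1,\phi_2)$, where $J$ is an interval with endpoints in $\mathbb N\cup\{\infty\}$. An omitted interval is $[0,\infty)$. We abbreviate
$$\Diamond_J\phi=\mathsf U_J(\top,\phi),\qquad \Box_J\phi=\neg\Diamond_J\neg\phi,\qquad \boxdot\phi=\phi\wedge\Box\phi,\qquad \alpha=\bigvee_{p\in\mathcal P}p .$$

**Semantics.** Over the reals we use the *continuous* semantics of [7]. Formulas are evaluated at every $t\in\mathbb R_{\ge0}$, and the Boolean connectives have their usual meaning.

- A proposition $p$ holds at $t$ iff $t=t_k$ and $p\in\sigma_k$ for some $k$.
- $\mathsf U_J(\phi_1,\phi_2)$ holds at $t$ iff there is $u>t$, called a *witness*, such that $u-t\in J$, $\phi_2$ holds at $u$, and $\phi_1$ holds throughout $(t,u)$.

A word is a *model* of $\phi$ if $\phi$ holds at $0$. Over $\mathbb N$ we use, again as in [7], the *pointwise* semantics, where all instants in these clauses range over timestamps only.

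**Remark 1.** We apply the same continuous clauses to finite words. Time goes on after the last event, with all propositions false.

## 4 Counter Machines

**Definition 2.** An *$n$-counter machine* has a finite set $L$ of locations, including an initial location $\ell_0$ and a halting location $\ell_h$. It has finitely many *rules* $(\ell,Z,d,\ell')$, where $\ell\in L\setminus\{\ell_h\}$, $\ell'\in L$, $Z\subseteq\{1,\dots,n\}$, and $d\in\{-1,0,1\}^n$. This rule leads from a configuration $(\ell,c)\in L\times\mathbb N^n$ to $(\ell',c+d)$, provided that $Z=\{i:c_i=0\}$ and $c+d\in\mathbb N^n$.

A *computation on input $m$* starts at $(\ell_0,(m,0,\dots,0))$, follows the rules, and either is infinite or ends at $\ell_h$. In the latter case it is *halting*. A machine is *deterministic* if it has at most one rule for each pair $(\ell,Z)$.

The usual increment, decrement, test, and choice instructions are finite sets of such rules.

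### 4.1 Halting and Recurring Computations

Let $W_e$ be the $e$-th recursively enumerable subset of $\mathbb N$. Our dense-time lower bounds rest on three classical facts. Hardness refers to computable many-one reductions.

- **(F1)** From $e$ one can compute a deterministic counter machine $M_e$ that has a halting computation on input $m$ iff $m\in W_e$ [10].
- **(F2)** The set $\{e:W_e=\emptyset\}$ is $\Pi^0_1$-complete, and $\{e:W_e\text{ is finite}\}$ is $\Sigma^0_2$-complete [11].
- **(F3)** It is $\Sigma^1_1$-hard to decide whether a nondeterministic 2-counter machine has a *recurring* computation: one on input $0$ that visits $\ell_0$ infinitely often [3].

### 4.2 MTL and Counter Machines

Given a machine $M$, take $\mathcal P=L\cup\{z_1,\dots,z_n\}$. A word *encodes* a computation $(\ell^j,c^j)_{j<N}$, where $1\le N\le\infty$, if it has no events at times $\ge N$ and, for every $j<N$:

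- the label at time $j$ is $\{\ell^j\}$;
- in $(j,j+1)$, no location occurs and each $z_i$ occurs exactly $c^j_i$ times.

Such a word is finite iff the computation is halting.

Let $\tau=\bigvee_{\ell\in L}\ell$ and $\hat\ell=\ell\wedge\bigwedge_{p\in\mathcal P\setminus\{\ell\}}\neg p$. Define
$$\mathrm{None}(\psi)=\Box_{(0,1)}\neg\psi,\qquad \mathrm{One}(\psi)=\mathsf U_{(0,1)}\big(\neg\psi,\ \psi\wedge\mathsf U(\neg\psi,\tau)\big).$$
With $\mathit{gain}_i=\neg z_i\wedge\Diamond_{=1}z_i$ and $\mathit{loss}_i=z_i\wedge\neg\Diamond_{=1}z_i$, the three counter updates are
$$\begin{aligned}
\Delta_i^{0}&=\mathrm{None}(\mathit{gain}_i)\wedge\mathrm{None}(\mathit{loss}_i),\\
\Delta_i^{1}&=\mathrm{One}(\mathit{gain}_i)\wedge\mathrm{None}(\mathit{loss}_i),\\
\Delta_i^{-1}&=\mathrm{None}(\mathit{gain}_i)\wedge\mathrm{One}(\mathit{loss}_i).
\end{aligned}$$
Finally, with $r=(\ell,Z,d,\ell')$ ranging over the rules, put
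$$\begin{aligned}
\mathrm{Step}_r&=\hat\ell\wedge\mathsf U_{=1}(\neg\tau,\widehat{\ell'})\wedge\bigwedge_{i\in Z}\mathrm{None}(z_i)\wedge\bigwedge_{i\notin Z}\neg\mathrm{None}(z_i)\wedge\bigwedge_i\Delta_i^{d_i},\\
\mathrm{Stop}&=\hat\ell_h\wedge\mathrm{None}(\tau)\wedge\Box_{\ge1}\neg\alpha,\\
\Gamma_M&=\hat\ell_0\wedge\bigwedge_{i\ge2}\mathrm{None}(z_i)\wedge\boxdot\Big(\tau\Rightarrow\mathrm{Stop}\vee\bigvee_r\mathrm{Step}_r\Big).
\end{aligned}$$
Notice that $\Gamma_M$ leaves the input free.

**Lemma 3.** *Every model of $\Gamma_M$, finite or infinite, encodes a computation of $M$. Every computation of $M$ is encoded by some model of $\Gamma_M$.*

*Proof.* For a given word, let $S_i^j$ be the finite set of $s\in(0,1)$ such that $z_i$ holds at $j+s$. Suppose that $\tau$ is false on $(j,j+1)$ and true at $j+1$. Then $\mathrm{One}(\psi)$ holds at $j$ iff $\psi$ holds at exactly one instant of $(j,j+1)$. So $\Delta_i^0$, $\Delta_i^1$, and $\Delta_i^{-1}$ say at $j$ that $S_i^{j+1}$ is obtained from $S_i^j$ by, respectively, changing nothing, adding one point, and removing one point.

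Take a model of $\Gamma_M$ and set $c_i^j=|S_i^j|$. The label at $0$ is $\{\ell_0\}$, and $c_i^0=0$ for $i\ge2$. Assume inductively that the label at $j$ is a single location $\ell^j$. Then $\tau$ holds at $j$, and one of two cases applies.

- $\mathrm{Stop}$ holds at $j$. Then $\ell^j=\ell_h$, no location occurs in $(j,j+1)$, and there are no events from $j+1$ on. The computation ends with $N=j+1$.
- Some $\mathrm{Step}_r$ holds at $j$. Then no location occurs in $(j,j+1)$, the label at $j+1$ is a single location $\ell^{j+1}$, and $r$ leads from $(\ell^j,c^j)$ to $(\ell^{j+1},c^{j+1})$.

Conversely, given a computation, place $\ell^j$ at time $j$ and $z_i$ at the times $j+2^{-s}$ for $s=1,\dots,c_i^j$. The initial conjuncts of $\Gamma_M$ hold, and $\tau$ holds exactly at the integers $j<N$. At each of them, $\mathrm{Step}_r$ holds if rule $r$ is applied there, and $\mathrm{Stop}$ holds if the computation ends there. ∎

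## 5 The Complexity of Bounded Variability

Fix a time domain and a kind of word, either infinite or finite. In this section, "model" refers to words of that kind. The input is a formula $\phi$ with its alphabet.

- $BV(v,V)$: is the variability of every model of $\phi$ bounded by $v/V$?
- $BV$: are there $v$ and $V$ such that $\phi\in BV(v,V)$?

A closed unit interval is covered by $\lceil1/V\rceil$ closed intervals of length $V$. Hence
$$\phi\in BV\iff\exists v\in\mathbb N:\ \phi\in BV(v,1).\tag{1}$$

The following reduction handles both problems and both kinds of words. Given $\phi$ over $\mathcal P$, choose $x\notin\mathcal P$, keep $\alpha=\bigvee_{p\in\mathcal P}p$, and define over $\mathcal P\cup\{x\}$
$$\phi^\sharp=\phi\wedge(x\vee\neg x)\wedge\alpha\wedge\Box\Diamond\alpha .$$
For finite words, omit the last conjunct.

**Lemma 4.** *Over the reals, for every $v\in\mathbb N$ and rational $V>0$, the following are equivalent: (a) $\phi$ has no model; (b) $\phi^\sharp\in BV(v,V)$; (c) $\phi^\sharp\in BV$.*

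*Proof.* In the continuous semantics, the truth of a formula over $\mathcal P$ depends only on the instants where each proposition of $\mathcal P$ holds. Adding or erasing occurrences of $x$ does not affect it.

Given a model of $\phi^\sharp$, erase $x$ and drop the events whose labels become empty. The result still starts at time $0$, because of $\alpha$. In the infinite case it is still infinite, because of $\Box\Diamond\alpha$. It is therefore a model of $\phi$. So (a) implies that $\phi^\sharp$ has no model, which gives (b). Clearly (b) implies (c).

If (a) fails, take a model of $\phi$ and any bound $v'/V'$. Adding $x$ at $v'+1$ distinct instants of $(0,V']$ gives a model of $\phi^\sharp$ that violates $v'/V'$. So (c) fails. ∎

### 5.1 Continuous Time: Infinite Words

This is the setting of [7, Theorem 6].

**Theorem 5.** *For infinite words over $\mathbb R_{\ge0}$ under the continuous semantics, $BV(v,V)$ and $BV$ are $\Pi^1_1$-complete. The first claim holds for every fixed $v\in\mathbb N$ and rational $V>0$, and also when these are part of the input.*

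*In particular, $BV(v,V)$ is $\Pi^0_1$-hard and $BV$ is $\Sigma^0_2$-hard, but neither problem is arithmetical.*

*Proof.* Lemma 6 gives membership and Lemma 7 gives hardness. Every arithmetical set is $\Pi^1_1$, and so reduces to both problems. As the arithmetical hierarchy is strict, neither problem lies at any of its levels. ∎

The "in particular" part, and hence the refutation, uses only Lemma 7.

**Lemma 6.** *For infinite words, $BV(v,V)$ is in $\Pi^1_1$, uniformly in $v$ and $V$, and $BV$ is in $\Pi^1_1$.*

*Proof.* We replace the quantifiers over real instants by quantifiers over a countable set. Fix a word and let
$$D=\{t_k+q: k\in\mathbb N,\ q\in\mathbb Q\}\cap\mathbb R_{\ge0}.$$
Since $t_0=0$, this set contains all nonnegative rationals. A *grid* is a subset of $D$ that contains all timestamps and has finitely many points in each bounded interval. Its *cells* are its points and the open intervals between consecutive points. Because until is strict, we may remove $0$ from every interval $J$. We may also assume $J\neq\emptyset$, since otherwise the until is false everywhere.

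*Step 1: every formula has constant truth value on each cell of some grid.* For atoms, use the timestamps. For Boolean combinations, use unions of grids. For $\mathsf U_J(\psi_1,\psi_2)$, let $G$ be a grid that works for both arguments, and let $a\le b$ be the endpoints of $J$.

For $t<u$, the cells of $t$ and $u$ determine which cells meet $(t,u)$. So whether a point $u\in t+J$ is a witness for $t$ depends only on these two cells. Which cells meet $t+J$ is determined by the cells of $t+a$ and, if $b<\infty$, of $t+b$. Hence the grid
$$\big(G\cup(G-a)\cup(G-b)\big)\cap\mathbb R_{\ge0}$$
works for the until, where $G-b$ is omitted if $b=\infty$.

*Step 2: at $t\in D$, both quantifiers in the until clause can be restricted to $D$.* Let $G$ be as above. If $\psi_1$ fails at a point of $(t,u)$, that point lies either in $G\subseteq D$ or in an open cell. In the latter case, $\psi_1$ also fails at a rational in $(t,u)$. This handles the universal quantifier.

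If there is a witness in a cell $C$, then every point of the interval $C\cap(t+J)$ is a witness. This interval either contains a rational or is a single point. A single point must be an endpoint of $C$ or of $t+J$, and so belongs to $D$. This handles the existential quantifier.

*Step 3: counting quantifiers.* Code a word by a subset of $\mathbb N$ that records its labels and the Dedekind cuts of its timestamps. Being a code is an arithmetical property, and comparisons between instants $t_k+q$ are arithmetical in the code.

A *table* assigns a bit to each triple $(\psi,k,q)$, where $\psi$ is a subformula of $\phi$ and $t_k+q\ge0$. Call it *consistent* if it obeys the semantic clauses with instants restricted to $D$. Consistency is a single arithmetical condition on $\phi$, the code, and the table. By Step 2 and induction on $\psi$, each word has exactly one consistent table, and this table records the actual truth values.

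Thus $\phi\notin BV(v,V)$ iff there exist a code and a consistent table such that $(\phi,0,0)$ is marked true and $t_{k+v}-t_k\le V$ for some $k$. This is a $\Sigma^1_1$ condition. The claim for $BV$ follows from (1), since $\Pi^1_1$ is closed under number quantifiers [11]. ∎

**Lemma 7.** *For infinite words, $BV$ and each $BV(v,V)$ are $\Pi^1_1$-hard.*

*Proof.* Given a machine $M$, let
$$\phi=\Gamma_M\wedge\mathrm{None}(z_1)\wedge\Box\Diamond\ell_0 .$$
By Lemma 3, $\phi$ has a model iff $M$ has a recurring computation. By Lemma 4, the map $M\mapsto\phi^\sharp$ reduces the complement of the problem in (F3) to both problems. ∎

### 5.2 Continuous Time: Finite Words

For finite words, the classification proposed in [7] is exactly right.

**Theorem 8.** *For finite words over $\mathbb R_{\ge0}$ under the continuous semantics of Remark 1, $BV(v,V)$ is $\Pi^0_1$-complete and $BV$ is $\Sigma^0_2$-complete. The first claim holds for every fixed $v\in\mathbb N$ and rational $V>0$, and also when these are part of the input.*

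*Proof.* Combine Lemmas 9, 10, and 11. ∎

**Lemma 9.** *For finite words, $BV(v,V)$ is in $\Pi^0_1$, uniformly in $v$ and $V$, and $BV$ is in $\Sigma^0_2$.*

*Proof.* Fix labels $\sigma_0,\dots,\sigma_N$ and treat the timestamps as real variables. The statement "$p$ holds at $t$" becomes $\bigvee_{k:\,p\in\sigma_k}t=t_k$. The semantic clauses then translate "$\phi$ holds at $0$" into a first-order formula $\Phi(t_0,\dots,t_N)$ over $(\mathbb R,+,<,0,1)$. Some model with these labels violates $v/V$ iff
$$\exists t_0\cdots\exists t_N\Big(0=t_0<\dots<t_N\ \wedge\ \Phi\ \wedge\bigvee_{k+v\le N}t_{k+v}-t_k\le V\Big).$$
The first-order theory of this structure is decidable [12]. Trying all finite label sequences therefore semidecides the complement of $BV(v,V)$. The claim for $BV$ follows from (1). ∎

**Lemma 10.** *For finite words, each $BV(v,V)$ is $\Pi^0_1$-hard.*

*Proof.* By (F1) and Lemma 3, $W_e=\emptyset$ iff $\Gamma_{M_e}$ has no finite model. By Lemma 4, this holds iff $(\Gamma_{M_e})^\sharp\in BV(v,V)$. Apply (F2). ∎

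**Lemma 11.** *For finite words, $BV$ is $\Sigma^0_2$-hard.*

*Proof.* By (F2), it suffices to show that $W_e$ is finite iff $\Gamma_{M_e}\in BV$. Both directions use Lemma 3.

If $W_e$ is finite, the deterministic machine $M_e$ has finitely many halting computations. A word encoding $(\ell^j,c^j)_{j<N}$ has at most $\sum_{j<N}(1+\sum_i c_i^j)$ events. So some $v$ bounds the number of events in every finite model, and $\Gamma_{M_e}\in BV(v,1)$.

If $W_e$ is infinite, then for each $v$ there is a halting computation on some input $m>v$. A model encoding it has $m$ events in $(0,1)$, and so violates $v/1$. By (1), $\Gamma_{M_e}\notin BV$. ∎

### 5.3 Discrete Time

Over $\mathbb N$, every word is bounded by $2/1$, so only $BV(v,V)$ is of interest. Like [7], we start from the theorem of Alur and Henzinger that MTL satisfiability for infinite words over $\mathbb N$, with constants in binary, is EXPSPACE-complete [2]. We write $\bigcirc_J\psi=\mathsf U_J(\neg\top,\psi)$ for the pointwise next operator.

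**Theorem 12** (Furia and Spoletini [7]). *For infinite words over $\mathbb N$ under the pointwise semantics, with integers $v\ge0$ and $V\ge1$ in the input and all constants in binary, $BV(v,V)$ is EXPSPACE-complete.*

*Proof.* We give polynomial-time reductions from and to unsatisfiability. This suffices because EXPSPACE is closed under complement.

*Hardness.* The formula $\bigcirc_{=1}\phi$ is satisfiable iff $\phi$ is, and all its models violate $1/1$. So it belongs to $BV(1,1)$ iff $\phi$ is unsatisfiable.

*Membership.* Every word violates $0/V$, so $BV(0,V)$ is unsatisfiability itself. For $v\ge1$, let $m$ be the bit length of $v$. Take fresh propositions $b_0,\dots,b_{m-1}$, and let $\langle c\rangle$ be the conjunction of literals saying that they spell $c$ in binary. Put $\theta=\langle0\rangle\wedge\Diamond_{[0,V]}\langle v\rangle$ and
$$\phi'=\phi\wedge\boxdot\Big(\alpha\wedge\bigwedge_{i<m}\Big((\bigcirc b_i)\Leftrightarrow\big(b_i\oplus\bigwedge_{j<i}b_j\big)\Big)\Big)\wedge(\theta\vee\Diamond\theta).$$
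Here $\oplus$ is exclusive or, and $\alpha$ refers to the original alphabet. The formula has polynomial size. Its middle conjunct makes the bits count positions modulo $2^m$, from an arbitrary initial value.

A model of $\phi'$ has positions $k<h$ with $t_h-t_k\le V$ and $h-k\equiv v\pmod{2^m}$. Since $0<v<2^m$, we have $h-k\ge v$, so the word violates $v/V$. Erasing the bits removes no position, because $\alpha$ always holds. It thus leaves a model of $\phi$ that violates $v/V$.

Conversely, suppose that a model of $\phi$ has $t_{k+v}-t_k\le V$. Giving each position $j$ the value $(j-k)\bmod2^m$ yields a model of $\phi'$. Hence $\phi\in BV(v,V)$ iff $\phi'$ is unsatisfiable. ∎

A binary counter is considered in [7], but set aside because asserting the bound everywhere seems to require a conjunct for each counter value. Asserting a single violation requires only the values $0$ and $v$.

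## 6 Discussion: The Source of the Discrepancy

**The gap in the earlier argument.** The proof of [7, Lemma 7] tries to semidecide the complement of $BV(v,V)$. It looks for violations in versions of $\phi$ truncated at increasing times, and argues that a violating model of $\phi$ is eventually detected. It also needs the converse: a violation found for a truncation must imply one for $\phi$ itself. That step is missing, and Theorem 5 shows that the procedure cannot be repaired. For the formulas of our Lemma 7, a violation can always be placed in $[0,V]$, and the whole difficulty is whether the word can be completed to a model. The $\Sigma^0_2$ upper bound [7, Lemma 9] relies on the faulty lemma.

**Satisfiable inputs.** The hardness in Theorem 5 does not depend on counting unsatisfiable formulas as bounded. Suppose that $v\ge1$, and choose an integer $K>V$. Over $\mathcal P\cup\{x\}$, the formula
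$$\chi=x\wedge\neg\alpha\wedge\boxdot\big(x\Rightarrow\mathsf U_{=K}(\neg x\wedge\neg\alpha,\ x\wedge\neg\alpha)\big)$$
has exactly one model, whose events are the occurrences of $x$ at the multiples of $K$. This model is bounded by $v/V$. Hence $\phi^\sharp\vee\chi$ is always satisfiable, and both problems give it the same answer as $\phi^\sharp$. For infinite words over the reals, $BV$ and $BV(v,V)$ with $v\ge1$ thus remain $\Pi^1_1$-hard on satisfiable inputs.

**Other semantics.** Lemmas 3 and 4 both use the continuous semantics. We make no claim about the pointwise semantics over dense time.

## 7 Conclusions

Over the reals and under the continuous semantics, certifying a variability bound for arbitrary MTL formulas is at least as hard as certifying unsatisfiability. For infinite words, both variability problems are $\Pi^1_1$-complete. For finite words, a violating model can be found by a finite search, and the problems have the degrees $\Pi^0_1$ and $\Sigma^0_2$ that Furia and Spoletini proposed.
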